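# How Close to Realizable Are Lipschitz Nash Equilibrium Approximators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan et al. proved that Lipschitz Nash equilibrium approximators are agnostic PAC learnable, and left realizability open. We bound the term that their guarantee leaves undetermined: the least expected loss of an $L$-Lipschitz approximator under the worst distribution of games. Fix the number $n\ge2$ of players, and give each player $k\ge2$ actions and payoffs in $[0,1]$. For $1\le L\le2^k$, this loss is $L^{-1/2}$ up to factors polynomial in $k$. For $L\ge2^k$, it is $2^{\Theta(k)}/L$. Thus every fixed game size has rate $\Theta(1/L)$, but any exponent above $1/2$ requires a constant exponential in $k$. For each fixed size, we also construct a class of $O(1/\epsilon)$ approximators, each $O(1/\epsilon)$-Lipschitz, that contains a member of expected loss at most $\epsilon$ for every distribution. Both orders are optimal. We make no claim of computational efficiency.

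## 1 Introduction

A Nash equilibrium (NE) approximator maps the payoffs of a game to a strategy profile. It is trained on games drawn from a distribution, and is judged by the largest gain that a player obtains by deviating from its output. Duan et al. [6] gave this method a statistical foundation. Their theory covers Lipschitz classes, such as neural networks of fixed architecture with bounded weights. With enough samples, empirical risk minimization nearly matches the best member of such a class.

This guarantee does not say how good the best member is. Equilibria can jump when payoffs change slightly, and a Lipschitz map cannot follow a jump. For this reason, Duan et al. ask whether a class of limited complexity can be realizable, meaning that its best member has zero risk.

We answer the quantitative version of this question for Lipschitz classes. Let $\alpha_{n,k}(L)$ be the risk of the best $L$-Lipschitz approximator under the worst distribution of $n$-player, $k$-action games. For all $n,k\ge2$ and $L\ge1$, we prove

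$$
\frac{10^{-7}}{k^{3}}\min\Big\{\frac1{\sqrt L},\frac{2^{k/2}}{L}\Big\}
\;\le\;\alpha_{n,k}(L)\;\le\;
\min\Big\{\frac{6nk^{n/2}}{\sqrt L},\frac{n^{O(nk)}}{L}\Big\}.
$$

For fixed $n$, the two sides agree up to polynomial factors in $k$ and the base of the exponential. The lower bound limits every learner with $L$-Lipschitz output, whatever its sample size.

The exponent $1/2$ has a simple source. Cut the space of games into cells of width $r$ and store one equilibrium per cell. The loss is $O(r)$ inside the cells. It may be constant in the transition layers between them, which carry mass of order $1/(Lr)$. Balancing these terms gives $L^{-1/2}$.

Our upper bound improves this exponent at every fixed game size. We use nested grids and choose the stored profiles by their fixed point index, so that a transition across a wall of the grid of width $r$ incurs loss only $O(r)$. The resulting rate $1/L$ is the same as for a single decision maker.

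Our lower bound shows that the improvement begins exponentially late. The hard distribution is uniform on a line segment of bimatrix games. Except at its midpoint, each game has a unique equilibrium, with at most four actions per player in its support. The slow rate therefore occurs even when the sampled games are trivial to solve.

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Section 5 states the bounds, Section 6 applies them to realizability, and Section 7 concludes. The proofs are in Appendix A.

## 2 Related Work

**Learned equilibrium approximators.** Marris et al. [13] train networks to predict equilibria. Duan et al. [6] bound the generalization error of such approximators, and Duan, Ma and Deng [7] study the effect of equivariance. Generalization bounds control estimation error. We study approximation error, for which we know of no earlier matching bounds in general-sum games.

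**Accuracy versus smoothness.** The closest quantitative result concerns one player. Epasto et al. [8] show that choosing among $k$ options with loss at most $\epsilon$ on every input requires, and is possible with, an $(\ell_\infty,\ell_1)$-Lipschitz constant of order $(\log k)/\epsilon$. For two or more players, no continuous map achieves arbitrarily small loss on every input. We show that the order $1/\epsilon$ survives in expectation, with a constant exponential in $k$.

**Topology of equilibria.** Components of fixed points that persist under perturbation go back to Kinoshita [10], and are central in Kohlberg and Mertens [11]. We use a nested family of such components of approximate equilibria. Milionis et al. [16] and Soleymani et al. [19] prove topological barriers for learning dynamics within a game, which is a different question from dependence on the payoffs.

**Techniques.** Random hierarchical partitions are standard in approximation algorithms [1, 2] and Lipschitz extension [12]. Shifts with an odd denominator appear in Chan [3]. Our estimate of path lengths adapts the talweg method of D'Acunto and Kurdyka [4], and we prove the version we need. The lower bound uses imitation games [14], the simulation of arithmetic gates by equilibrium conditions [5, 15], and the counting of oscillations of iterated tent maps, as in Telgarsky [20]. Exponentially long paths in bimatrix games were earlier used against the Lemke–Howson algorithm [18].

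## 3 Game Theory Preliminaries

**Normal-form games.** There are $n\ge2$ players with $k\ge2$ actions each. Put $M=nk$ and $d=nk^n$. A game is a payoff table $u\in\mathcal U=[0,1]^d$, and $\mathcal U$ carries the maximum norm. The set $\Sigma\subset\mathbb R^M$ of mixed profiles is a product of $n$ simplices and carries the $\ell_1$ norm. Open sets and boundaries of sets of profiles are relative to $\Sigma$. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

**Nash approximation loss.** The loss of $\sigma$ in $u$ is

$$
f(\sigma,u)=\max_{i,a}\big[u_i(a,\sigma_{-i})-u_i(\sigma)\big]\in[0,1].
$$

It is continuous and vanishes exactly at the equilibria. As noted in [6],

$$
|f(\sigma,u)-f(\sigma,v)|\le2\|u-v\|_{\max}. \tag{1}
$$

Let $V_u(r)=\{\sigma\in\Sigma:f(\sigma,u)<r\}$.

**Fixed point index.** Nash's map [17] is a self-map of $\Sigma$, jointly continuous in the game and the profile, whose fixed points are the equilibria. Its fixed point index assigns an integer $\operatorname{ind}(u,W)$ to every open $W\subseteq\Sigma$ whose boundary contains no NE of $u$. We use three standard properties [9].

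- *Normalization:* $\operatorname{ind}(u,\Sigma)=1$.
- *Additivity:* if finitely many disjoint open subsets of $W$ cover the equilibria in $W$, their indices sum to $\operatorname{ind}(u,W)$. In particular, a set of nonzero index contains an NE.
- *Homotopy:* the index of $W$ is constant along any path of games with no NE on $\partial W$.

## 4 Learning Framework

An approximator is a measurable map $h:\mathcal U\to\Sigma$. Its risk under a distribution $\mathcal D$ on $\mathcal U$ is

$$
R_{\mathcal D}(h)=\mathbb E_{u\sim\mathcal D}\,f(h(u),u).
$$

Let $\mathcal H_L$ consist of all $h$ satisfying $\|h(u)-h(v)\|_1\le L\|u-v\|_{\max}$ for all $u,v$. Every Lipschitz hypothesis class in the sense of [6] is contained in some $\mathcal H_L$.

**Definition 4.1 (Approximation error).**

$$
\alpha_{n,k}(L)=\sup_{\mathcal D}\ \inf_{h\in\mathcal H_L}R_{\mathcal D}(h).
$$

The approximator is chosen after the distribution. Lower bounds on $\alpha_{n,k}$ therefore hold even for a learner that knows $\mathcal D$.

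**Definition 4.2 ($\epsilon$-realizable class).** A class $\mathcal H$ is $\epsilon$-realizable if $\inf_{h\in\mathcal H}R_{\mathcal D}(h)\le\epsilon$ for every $\mathcal D$.

Some restriction on the individual maps is needed for realizability to be a meaningful question. A single discontinuous selection of exact equilibria forms a realizable class with covering number one. We use the Lipschitz restriction of [6].

## 5 Theoretical Approximation Results

We first bound the length of paths between approximate equilibria of one game. We then give the upper bound, the lower bound and the resulting rates. Throughout, $r_j=2^{-j}$.

### 5.1 Paths Between Approximate Equilibria

**Lemma 5.1.** There is a number $B=B(n,k)\le n^{O(M)}$ with the following property. For every game $u$ and integer $J\ge1$, there are $\delta_1(u),\dots,\delta_J(u)\ge0$ with sum at most $B$ such that the following holds for each $j\le J$.

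Let $\tau$ be an NE of $u$, and let $\sigma$ lie in the component of $V_u(6r_j)$ containing $\tau$. Then a path in $\Sigma$ of length at most $\delta_j(u)$ leads from $\sigma$ into the component of $V_u(r_j)$ containing $\tau$. Along this path, $f(\cdot,u)\le30M^3r_j$.

The bound $B$ depends neither on the game nor on the number of scales. A separate constant bound at each scale would lose a factor $\log L$ below.

### 5.2 Upper Bound

**Theorem 5.2.** There is a number $C_{n,k}\le n^{O(nk)}$ such that, for every $L>0$ and odd $N\ge1$, there are $h_1,\dots,h_N\in\mathcal H_L$ with

$$
\frac1N\sum_{l=1}^N f(h_l(u),u)\le\frac{C_{n,k}}L+\frac{64M^3d}{N}
\qquad\text{for every }u\in\mathcal U.
$$

There are also $N$ maps in $\mathcal H_L$ for which this average is at most $6\sqrt{nd/L}+d/N$ for every $u$.

These inequalities hold at every game, including degenerate ones. The same maps therefore serve all distributions.

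### 5.3 Lower Bound

**Theorem 5.3.** Let $n=2$ and $k=2q+3$ for an integer $q\ge0$. There is an affine family of games $u^t$, $|t|\le1/8$, with these properties.

1. For $t\ne0$, the game $u^t$ has a unique NE, in which each player uses at most four actions. This NE is affine in $t$ on each side of $0$.
2. Given $L\ge1$, put $\mu=\min\{L^{-1/2},2^q/L\}$. Let $\mathcal D_L$ be the law of $u^t$ for $t$ uniform on $[-\mu/576,\mu/576]$. Then every $h\in\mathcal H_L$ satisfies

$$
R_{\mathcal D_L}(h)\ge\frac{\mu}{2\cdot10^6\,k^3}.
$$

As $t$ crosses zero, an approximator can stay near the wrong equilibrium, follow an exponentially long curve, or take a shortcut through profiles of large loss. On the support of $\mathcal D_L$, the curve is too long to follow, and the other two choices are costly.

**Remark 5.4.** One distribution works for all $L\ge1$ at the price of a factor $O(\log^2(2L))$. Take $\sum_{j\ge0}\mathcal D_{2^j}/((j+1)(j+2))$ and use the term $j=\lceil\log_2L\rceil$.

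### 5.4 The Two Rates

**Theorem 5.5.** For all $n,k\ge2$ and $L\ge1$, we have $\alpha_{n,k}(L)\ge1/(4L)$ and

$$
\frac{10^{-7}}{k^{3}}\min\Big\{\frac1{\sqrt L},\frac{2^{k/2}}{L}\Big\}
\le\alpha_{n,k}(L)\le
\min\Big\{6\sqrt{\frac{nd}L},\frac{C_{n,k}}{L}\Big\}.
$$

For bimatrix games, the bounds read as follows.

| Range | Lower bound | Upper bound |
|---|---|---|
| $1\le L\le2^k$ | $10^{-7}k^{-3}/\sqrt L$ | $12k/\sqrt L$ |
| $L\ge2^k$ | $10^{-7}k^{-3}2^{k/2}/L$ | $2^{O(k)}/L$ |

In particular, suppose that $\alpha_{n,k}(L)\le A_kL^{-\beta}$ for all $L\ge1$, where $\beta>1/2$. Setting $L=2^k$ gives $A_k\ge10^{-7}k^{-3}2^{(\beta-1/2)k}$. For fixed $n$, the best exponent attainable with a constant polynomial in $k$ is therefore exactly $1/2$.

## 6 Application: Nearly Realizable Classes

**Theorem 6.1.** Let $n,k\ge2$ and $0<\epsilon<1/4$.

1. There is an $\epsilon$-realizable class with at most $130M^3d/\epsilon$ members, each $(2C_{n,k}/\epsilon)$-Lipschitz.
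2. Every $\epsilon$-realizable class of continuous maps has at least $1/(36\epsilon)$ members. If it is contained in $\mathcal H_L$, then $L\ge1/(4\epsilon)$.
3. There is a distribution under which every continuous approximator has positive risk.

Parts 2 and 3 are elementary. They show that, at fixed game size, the class in part 1 has optimal order in both cardinality and Lipschitz constant, and that exact realizability is out of reach.

Let $N$ be the size of this class. By Hoeffding's inequality and a union bound, $2\epsilon^{-2}\ln(2N/\delta)$ samples estimate all $N$ risks within $\epsilon/2$, with probability at least $1-\delta$. Empirical risk minimization then returns an approximator of risk at most $2\epsilon$. For this class, the relative guarantee of [6] becomes an absolute one, with no assumption on the distribution.

## 7 Conclusion

At fixed game size, the distribution-free approximation error of $L$-Lipschitz NE approximators is $\Theta(1/L)$. For a fixed number of players, it decays only as $L^{-1/2}$, up to polynomial factors in the number of actions, until $L$ is exponential in that number. We have not determined the exact polynomial factors, the base of the exponential, or the optimal dependence on the number of players. Our upper bounds concern existence, and do not give small networks or fast algorithms.

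## A Omitted Proofs

### A.1 Proof of Lemma 5.1

We use three classical facts.

- *Sard's theorem:* almost every point of the target of a smooth map is a regular value.
- *Bézout's inequality:* the number of solutions with invertible Jacobian of a square polynomial system is at most the product of the degrees.
- *The area formula:* if $g$ is a $C^1$ function on a smooth curve, $Z$ is a Borel subset of the curve, and $\psi\ge0$ is Borel, then $\int_Z\psi(g)\,|dg|=\int\psi(t)\,\#(Z\cap g^{-1}(t))\,dt$.

Fix $u$ and $J$, and note that $M\ge4$. In this proof, $|\cdot|$ is the Euclidean norm.

**Step 1: extending the loss.** Let $X$ be the affine hull of $\Sigma$, of dimension $\nu=M-n$. Extend expected payoffs multilinearly. List the polynomials $u_i(a,z_{-i})-u_i(z)$ and $-z_i(a)$ as $g_1,\dots,g_{2M}$. Each has degree at most $n$. The function $F=\max_l g_l^+$ on $X$ agrees with $f(\cdot,u)$ on $\Sigma$.

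Let $\pi:X\to\Sigma$ be the Euclidean projection. We claim that

$$
F(z)\le\frac1{4M}\quad\Longrightarrow\quad f(\pi z,u)\le5M^2F(z). \tag{2}
$$

Since $\|z_i\|_1=1+2\|z_i^-\|_1$, such a point $z$ lies in the convex set

$$
Y=\{z\in X:\|z_i\|_1\le1+1/(2n)\text{ for all }i\}\supseteq\Sigma.
$$

On $Y$, every partial derivative of every $g_l$ has absolute value at most $2(1+1/(2n))^n\le4$. Hence $F$ is $4$-Lipschitz on $Y$ in $\ell_1$.

The profile with blocks $z_i^+/\|z_i^+\|_1$ is within $\ell_1$ distance $2MF(z)$ of $z$. Thus $\|\pi z-z\|_1\le2M^{3/2}F(z)$. Since $1+8M^{3/2}\le5M^2$, this proves (2).

**Step 2: a twice differentiable substitute.** Put

$$
a_j=\frac12\Big(\frac{r_j}{6M^2}\Big)^3,\qquad
b_j=\frac12(6Mr_j)^3,\qquad
\bar b=\frac12(4M)^{-3}.
$$

For gradients and inner products, identify $X$ isometrically with $\mathbb R^\nu$, placing the origin at the uniform profile. That profile is the point of $X$ nearest to $0\in\mathbb R^M$. So the new norm $|z|$ is at most the original $\ell_1$ norm, and

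$$
|z|\le n+2MF(z)\le2M(2+F(z)^3).
$$

For a vector $\xi$ with $|\xi|\le a_J/(8M)$, define

$$
P(z)=\sum_l(g_l(z)^+)^3-\xi\cdot z+a_J/2.
$$

This function is $C^2$. Since $|\xi\cdot z|\le a_J/2+F(z)^3/2$, it satisfies

$$
F^3/2\le P\le3MF^3+a_J. \tag{3}
$$

In particular, $F\le1/(4M)$ on $\{P\le\bar b\}$. This set is therefore compact and lies in $\{|z|\le M\}$.

At each point $z$, the function $P$ agrees to second order with one of the $4^M$ polynomials

$$
P_I=\sum_{l\in I}g_l^3-\xi\cdot z+a_J/2,
$$

namely the one with $I=\{l:g_l(z)>0\}$. Their degrees are at most $3n$. Choose $\xi$ to be a regular value of every map $\nabla\sum_{l\in I}g_l^3$. By Bézout's inequality, $P$ then has at most $H=(12n)^M$ critical points.

**Step 3: lengths of gradient trajectories.** This step follows the method of [4]. Let $\mathcal R$ be the set of noncritical values $t\le\bar b$ attained by $P$. For $t\in\mathcal R$, put

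$$
s(t)=\min\{|\nabla P(z)|:P(z)=t\}>0.
$$

The function $s$ is lower semicontinuous, hence Borel. Let $\psi=1/s$ on $\mathcal R$ and $\psi=0$ elsewhere. We show that

$$
\int\psi(t)\,dt\le\Lambda:=2M^2(24n)^M. \tag{4}
$$

Consider the polynomial maps

$$
\Psi_I(z,\lambda)=\nabla|\nabla P_I|^2(z)-\lambda\nabla P_I(z)
$$

from $\mathbb R^{\nu+1}$ to $\mathbb R^\nu$. They have degree at most $6n$. Let $c$ be a regular value of all of them, so that each $\Gamma_I=\Psi_I^{-1}(c)$ is a smooth curve, possibly empty or disconnected.

Fix one of the $\nu$ coordinates of $z$. By Sard's theorem, almost every level hyperplane of this coordinate meets $\Gamma_I$ transversally. By Bézout's inequality, it then meets $\Gamma_I$ in at most $(6n)^\nu$ points. Applying the area formula and summing over the coordinates and over $I$ gives

$$
\sum_I\int_{\Gamma_I\cap\{|z|\le M\}}|dz|\le4^M\cdot\nu\cdot2M(6n)^\nu\le\Lambda. \tag{5}
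$$

For $t\in\mathcal R$, minimize $|\nabla P|^2-c\cdot z$ on the compact hypersurface $\{P=t\}$. By the Lagrange multiplier rule, a minimizer $z$ has $(z,\lambda)\in\Gamma_I$ for some $\lambda$ and $I$. It also satisfies

$$
|\nabla P(z)|^2\le s(P(z))^2+2M|c|. \tag{6}
$$

Let $Z_I$ be the part of $\Gamma_I$ where $P(z)\in\mathcal R$ and (6) holds. The images of these sets under $P$ cover $\mathcal R$. The area formula, (6) and (5) yield

$$
\int_{\mathcal R}\frac{dt}{\sqrt{s(t)^2+2M|c|}}
\le\sum_I\int_{Z_I}\frac{|\nabla P|\,|dz|}{\sqrt{s(P)^2+2M|c|}}
\le\Lambda.
$$

Letting $c\to0$ through regular values proves (4), by Fatou's lemma.

Parametrize a nonconstant trajectory of $\dot z=-\nabla P(z)$ by the value of $P$. Its part between levels $a<b\le\bar b$ then has Euclidean length at most $\int_a^b\psi$. In particular, every forward trajectory in $\{P\le\bar b\}$ has length at most $\Lambda$ and converges to a critical point. This has two consequences for $a<b\le\bar b$.

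**(i)** Any two points in a component of $\{P<b\}$ are joined within it by a path of Euclidean length at most $4H\Lambda$. Indeed, for each critical point in the component, consider the points reachable from it within the component by a path shorter than $2\Lambda$. These at most $H$ open sets cover the component. By connectedness, any two points are linked by a chain of distinct, consecutively overlapping sets. Each set contributes at most $4\Lambda$.

**(ii)** If $[a,b]$ contains no critical value, then following the flow until $P\le a$ defines a continuous retraction of $\{P<b\}$ onto $\{P\le a\}$. Indeed, $|\nabla P|$ is bounded away from zero on $P^{-1}[a,b]$, so the hitting time is finite and continuous. Each point travels Euclidean length at most $\int_a^b\psi$.

**Step 4: the paths.** Let $j,\sigma,\tau$ be as in the lemma. If $r_j>1/(24M^2)$, use the straight segment from $\sigma$ to $\tau$ and put $\delta_j(u)=2n$. The loss condition holds because $30M^3r_j\ge1$.

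Otherwise $b_j\le\bar b$, and (2) and (3) give the following facts.

- $V_u(6r_j)\subseteq\{P<b_j\}$, since $648M+1<108M^3$.
- $P(\tau)\le a_J\le a_j$.
- $f(\pi z,u)\le30M^3r_j$ whenever $P(z)<b_j$.
- $f(\pi z,u)<r_j$ whenever $P(z)\le a_j$.

Thus $\sigma$ and $\tau$ are joined by a path in $\{P<b_j\}$.

If $[a_j,b_j]$ contains a critical value, project the path from (i) to $\Sigma$ and put $\delta_j(u)=4\sqrt M H\Lambda$.

If it contains none, follow the flow from $\sigma$ to the first point $z$ with $P(z)\le a_j$. Project this trajectory to $\Sigma$ and put $\delta_j(u)=\sqrt M\int_{a_j}^{b_j}\psi$. The retraction in (ii) sends a path from $\sigma$ to $\tau$ to a path from $z$ to $\tau$ in $\{P\le a_j\}$. Its projection joins $\pi z$ to $\tau$ in $V_u(r_j)$, so $\pi z$ lies in the required component.

In both cases, projection does not increase Euclidean length, and the factor $\sqrt M$ converts it to $\ell_1$ length. The numbers $\delta_j(u)$ do not depend on $\sigma$ or $\tau$.

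Finally, $b_j/a_j=(36M^3)^3$ and $a_{j+1}=a_j/8$. Each real number therefore lies in at most $\omega=1+\log_2(36M^3)$ of the intervals $[a_j,b_j]$. At most $\omega$ indices use a straight segment, and at most $\omega H$ intervals contain a critical value. By (4),

$$
\sum_j\delta_j(u)\le\omega\big(2n+4\sqrt M H^2\Lambda+\sqrt M\Lambda\big)=:B=n^{O(M)}.\qquad\square
$$

### A.2 Proof of Theorem 5.2

Choose $J$ with $3r_J\le1/N$. We construct one map $h$ for each shift $s\in\{0,1/N,\dots,(N-1)/N\}$.

**Construct 1: nested cells.** The only cell of level $0$ is $\mathcal U$. For $1\le j\le J$, cut $\mathcal U$ along all hyperplanes on which a payoff entry belongs to $s+r_j\mathbb Z$. The resulting closed, full-dimensional boxes are the cells of level $j$. Each such cell $Q$ has diameter at most $r_j$ and lies in a unique parent $Q^-$ of level $j-1$.

Let $\beta_j(u)$ be the least distance from a payoff entry of $u$ to $s+r_j\mathbb Z$. This function is $1$-Lipschitz. Since $N$ is odd, multiplication by $2^j$ permutes the shifts modulo $1$. For a uniformly random shift, a union bound over the entries therefore gives

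$$
\Pr_s[\beta_j(u)<x]\le d\Big(\frac{2x}{r_j}+\frac1N\Big)\qquad(x\ge0). \tag{7}
$$

**Construct 2: nested components of nonzero index.** Put $W_{\mathcal U}=\Sigma$. For a cell $Q$ of level $j\ge1$, put

$$
W_Q=\{\sigma:\min_{v\in Q}f(\sigma,v)<r_j\}.
$$

These sets are open and satisfy $W_Q\subseteq W_{Q^-}$. By (1), at every level $j\ge0$,

$$
V_u(r_j)\subseteq W_Q\subseteq V_u(3r_j)\qquad(u\in Q). \tag{8}
$$

The components of $W_Q$ are open, and their boundaries miss $W_Q$. Hence no game in $Q$ has an NE on such a boundary. Since $Q$ is convex, the homotopy property shows that each component has the same index for all $u\in Q$.

We choose components $K_Q$ of $W_Q$ with nonzero index and $K_Q\subseteq K_{Q^-}$. Start with $K_{\mathcal U}=\Sigma$. Given $K_{Q^-}$, take any $u\in Q$. Its equilibria in $K_{Q^-}$ form a compact subset of $W_Q$, so they meet only finitely many components of $W_Q$. Each of these components lies in $K_{Q^-}$. By additivity, one has nonzero index, and we take it as $K_Q$.

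In particular, $K_Q$ contains an NE of every game in $Q$.

**Construct 3: a tree of paths.** Choose any $\sigma_{\mathcal U}\in\Sigma$. Suppose that $Q$ has level $j$ and that $\sigma_{Q^-}\in K_{Q^-}$ has been chosen. Call a path *admissible* if it starts at $\sigma_{Q^-}$, ends in $K_Q$, and has loss at most $31M^3r_j$ throughout, for every game in $Q$.

Take any $u\in Q$ and an NE $\tau\in K_Q$ of $u$. By (8), the connected set $K_{Q^-}$ lies in $V_u(6r_j)$, and it contains both $\sigma_{Q^-}$ and $\tau$. Also by (8), the component of $V_u(r_j)$ containing $\tau$ lies in $K_Q$. Lemma 5.1 and (1) thus give an admissible path of length at most $\delta_j(u)$.

Admissibility does not depend on $u$. Choose an admissible path $\gamma_Q$ whose length $\ell_Q$ is within $r_j$ of the infimum, and let $\sigma_Q$ be its endpoint. Then

$$
\ell_Q\le\lambda_j(u):=\delta_j(u)+r_j\quad\text{for every }u\in Q,
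\qquad\sum_j\lambda_j(u)\le B+1. \tag{9}
$$

The numbers $\lambda_j(u)$ do not depend on the shift.

**Construct 4: the approximator.** Let $u$ lie in a cell $Q_J$ of level $J$, with chain of ancestors $Q_1\supseteq\dots\supseteq Q_J$. Put $t_0=0$ and $t_j=\ell_{Q_1}+\dots+\ell_{Q_j}$. Let $\gamma:[0,t_J]\to\Sigma$ be the concatenation of $\gamma_{Q_1},\dots,\gamma_{Q_J}$, parametrized by $\ell_1$ length. Define

$$
t(u)=\min\Big\{t_J,\ \min_{1\le i\le J}\big(t_{i-1}+L\beta_i(u)\big)\Big\},
\qquad h(u)=\gamma(t(u)).
$$

This map is $L$-Lipschitz on $Q_J$.

Suppose that $u$ lies in two cells of level $J$ whose chains first differ at level $j$. Then $\beta_j(u)=0$, so for either chain

$$
t(u)=\min_{i\le j}\big(t_{i-1}+L\beta_i(u)\big)\le t_{j-1}.
$$

Both $t(u)$ and $h(u)$ then depend only on the common ancestors, so $h$ is well defined. Every segment in $\mathcal U$ splits into finitely many pieces that each lie in one cell. Hence $h\in\mathcal H_L$.

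**The average loss.** Fix $u$ and write $\lambda_j=\lambda_j(u)$. If $t(u)=t_J$, then $h(u)\in K_{Q_J}$, and its loss is below $3r_J$.

Otherwise $t_{j-1}\le t(u)<t_j$ for some $j$. Then $h(u)$ lies on $\gamma_{Q_j}$ and has loss at most $31M^3r_j$. The minimum defining $t(u)$ is attained at some $i\le j$, and (9) gives

$$
L\beta_i(u)<\lambda_i+\dots+\lambda_j.
$$

By (7),

$$
\mathbb E_s f(h(u),u)\le3r_J+31M^3d\sum_{j=1}^J r_j\sum_{i=1}^j
\Big(\frac{2(\lambda_i+\dots+\lambda_j)}{Lr_i}+\frac1N\Big).
$$

For each $l$, the sum of $r_j/r_i$ over the pairs $i\le l\le j$ is at most $4$. Also $\sum_j jr_j\le2$. Therefore

$$
\mathbb E_s f(h(u),u)\le\frac{248M^3d(B+1)}L+\frac{62M^3d+1}N.
$$

This proves the first assertion with $C_{n,k}=248M^3d(B+1)$. Since $d\le n2^M$, this constant is $n^{O(nk)}$.

**The second assertion.** Use a single grid of width $r=\sqrt{2nd/L}$, with shifts $0,r/N,\dots,(N-1)r/N$. Define $\beta$ as before. Fix $\sigma_0\in\Sigma$, and for each cell $Q$ let $\sigma_Q$ be an NE of some game in $Q$. On $Q$, put

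$$
h(u)=\sigma_0+\min\{1,L\beta(u)/(2n)\}\,(\sigma_Q-\sigma_0).
$$

These formulas agree where cells meet. Since $\Sigma$ has diameter $2n$, we have $h\in\mathcal H_L$. By (1), the loss is at most $2r$ unless $\beta(u)<2n/L$. That event has probability at most $4nd/(Lr)+d/N$. The average loss is thus at most $4r+d/N\le6\sqrt{nd/L}+d/N$. $\square$

### A.3 Proof of Theorem 5.3

**The games.** Both players have the actions $*,x_0,\dots,x_q,z_0,\dots,z_q$. For a column strategy $y$, put $w=3ky$. We denote the coordinates of $w$ by $w_*,x_0,\dots,x_q,z_0,\dots,z_q$. Define affine functions of $w$ by

$$
\phi_*=0,\qquad\phi_{x_0}=t-z_0,\qquad\phi_{z_0}=x_0-1,
$$

and, for $1\le i\le q$,

$$
\phi_{z_i}=4x_{i-1}-2-z_i,\qquad\phi_{x_i}=4x_{i-1}-1-2z_i-x_i.
$$

With $e_b$ denoting a unit vector, the payoffs are

$$
u^t_1(a,b)=\frac12+\frac{\phi_a(3ke_b)}{30k},\qquad u^t_2(a,b)=\mathbf 1[a=b].
$$

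They lie in $[0,1]$ because $|\phi_a(3ke_b)|\le12k+2\le15k$. Row $a$ earns $1/2+\phi_a(w)/(30k)$ against $y$, and

$$
\|u^t-u^{t'}\|_{\max}=|t-t'|/(30k). \tag{10}
$$

Put $v=\max_a\phi_a(w)\ge0$ and $G=\sum_a w_a(v-\phi_a(w))$. Every term of $G$ is nonnegative.

**Step 1: the loss controls $G$.** Let $p$ be a row strategy, and write $f=f((p,y),u^t)$. Put $\bar p=\max_a p_a\ge1/k$ and $s_a=(v-\phi_a)/(30k)\in[0,1]$. The deviation gains of the two players are $\sum_a p_as_a$ and $\sum_a y_a(\bar p-p_a)$. Hence

$$
\bar p\sum_a y_as_a=\sum_a y_a(\bar p-p_a)s_a+\sum_a y_ap_as_a\le2f.
$$

Since $G=90k^2\sum_a y_as_a$, we obtain

$$
G\le180k^3f. \tag{11}
$$

**Step 2: small $G$ forces a recursion.** Suppose that $G\le\theta^2$, where $0\le\theta\le1/24$. Then $w_a>\theta$ implies $\phi_a\ge v-\theta$. We apply this to each kind of action.

- If $x_0>\theta$, then $v+z_0\le t+\theta$. Since $\phi_{z_0}\le v$, it follows that $x_0\le1+|t|+\theta$.
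- If $z_0>\theta$, then $x_0\ge1-\theta>\theta$, so $z_0\le|t|+\theta$.
- If $i\ge1$ and $x_i>\theta$, then $1-z_i-x_i=\phi_{x_i}-\phi_{z_i}\ge-\theta$, so $x_i\le1+\theta$.
- If $i\ge1$ and $z_i>\theta$, then $z_i\le4x_{i-1}-2+\theta\le2+4|t|+5\theta<3$.

Every coordinate other than $w_*$ is thus at most $3$. The coordinates sum to $3k$, and $w_*v\le G$, so

$$
w_*\ge3,\qquad v\le G/3\le\theta. \tag{12}
$$

For an action $a\in\{x_i,z_i\}$ with $i\ge1$, write $\phi_a=m_a-w_a$. From $\phi_a\le v\le\theta$ and $w_a\ge0$, we get $w_a\ge m_a^+-\theta$. Since $w_a\le\theta$ or $\phi_a\ge-\theta$, we also get $w_a\le m_a^++\theta$. That is,

$$
|z_i-(4x_{i-1}-2)^+|\le\theta,\qquad|x_i-(4x_{i-1}-1-2z_i)^+|\le\theta. \tag{13}
$$

Define the tent map and the defect by

$$
T(x)=\big(\min\{4x-1,\,3-4x\}\big)^+,\qquad
\Delta(w)=\max_{1\le i\le q}|x_i-T(x_{i-1})|,
$$

with $\Delta=0$ if $q=0$. By (13), $\Delta(w)\le3\theta$. Taking $\theta=1/24$ shows that

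$$
\Delta(w)>1/8\quad\Longrightarrow\quad G>1/576. \tag{14}
$$

**Step 3: the equilibria.** At an NE, (11) gives $G=0$. Step 2 with $\theta=0$ then gives $v=0$ and makes (13) exact.

If $t<0$, then $\phi_{x_0}<0$, so $x_0=0$. Hence $\phi_{z_0}<0$ and $z_0=0$. By (13), all other $x_i$ and $z_i$ vanish.

If $t>0$, then $\phi_{x_0}\le0$ gives $z_0\ge t>0$. This forces $x_0=1$, which in turn forces $z_0=t$. By (13), $z_1=2$ if $q\ge1$, and all remaining $x_i$ and $z_i$ vanish.

In both cases, substitution shows that the best rows are exactly the actions in the support of $y$. The strategy $p$ must be supported on them. It must also be uniform on them, because $y$ is a best response. An NE exists, so this proves part 1.

**Step 4: the wrong side costs $|t|/4$.** Let $|t|\le1/576$. We claim that $G\ge|t|/4$ if $t\le0$ and $x_0\ge1/4$, or if $t\ge0$ and $x_0\le3/4$.

In the first case, $G\ge x_0(v-t+z_0)\ge|t|/4$. In the second, we may assume $G\le1/576$, so that (12) applies. Using $v\ge t-z_0$, we get

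$$
G\ge w_*v+z_0(v+1-x_0)\ge(v+z_0)/4\ge t/4.
$$

**Step 5: the risk.** Put $\rho=\mu/576\le1/576$, and let $h\in\mathcal H_L$. Let $w(t)$ be $3k$ times the column strategy in $h(u^t)$. By (10), $w$ is $(L/10)$-Lipschitz in $\ell_1$. We show that $\mathbb EG\ge\rho/16$ for $t$ uniform on $[-\rho,\rho]$.

If $x_0>1/4$ throughout $[-\rho,0]$, or $x_0<3/4$ throughout $[0,\rho]$, then Step 4 gives

$$
\mathbb EG\ge\frac1{2\rho}\int_0^\rho\frac t4\,dt=\frac\rho{16}.
$$

Assume now that neither holds. Call an interval a *crossing* for $x_i$ if $x_i$ takes on it both a value at most $1/4$ and a value at least $3/4$. Then $[-\rho,\rho]$ is a crossing for $x_0$.

Suppose that $\Delta(w(t))\le1/4$ throughout $[-\rho,\rho]$. A crossing for $x_{i-1}$ contains points where $x_{i-1}$ equals $1/4$ and $3/4$, and a point between them where it equals $1/2$. Since $T(1/4)=T(3/4)=0$ and $T(1/2)=1$, it contains two crossings for $x_i$ with disjoint interiors.

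By induction, $x_q$ has $2^q$ crossings with disjoint interiors, so its total variation is at least $2^{q-1}$. But the Lipschitz bound limits this variation to $\rho L/5\le2^q/2880$, a contradiction.

Hence $\Delta(w(t_0))>1/4$ for some $t_0\in[-\rho,\rho]$. The function $\Delta(w(t))$ is $(2L/5)$-Lipschitz, so it exceeds $1/8$ within distance $5/(16L)$ of $t_0$. Since $\mu\le1$ and $L\mu^2\le1$, this event has probability at least

$$
\min\Big\{1,\frac5{32L\rho}\Big\}=\min\Big\{1,\frac{90}{L\mu}\Big\}\ge\mu.
$$

By (14), $\mathbb EG\ge\mu/576=\rho$.

In all cases, (11) gives

$$
R_{\mathcal D_L}(h)\ge\frac{\rho}{16\cdot180k^3}\ge\frac{\mu}{2\cdot10^6k^3}.\qquad\square
$$

### A.4 Proof of Theorem 5.5

**Upper bounds.** Integrate either inequality of Theorem 5.2 against $\mathcal D$. Some $h_l$ has risk at most the average. Now let $N\to\infty$.

**Padding.** Let $k'\le k$, and fix a surjection $\chi$ from $k$ actions onto $k'$ actions. For a $k'\times k'$ bimatrix game $u$, define an $n$-player game $\tilde u$ by $\tilde u_i(a)=u_i(\chi(a_1),\chi(a_2))$ for $i=1,2$, with zero payoffs for the other players. The map $u\mapsto\tilde u$ is an isometry.

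Pushing the first two strategies of a profile forward by $\chi$ is $1$-Lipschitz, and the loss of the result in $u$ equals the loss of the profile in $\tilde u$. So a continuous or $L$-Lipschitz approximator for the larger games induces one of the same kind for the smaller games, with the same losses. Lower bounds therefore transfer to the larger games.

**Lower bounds.** For $k\ge3$, apply Theorem 5.3 with the largest odd $k'\le k$. Then $2^q\ge2^{k/2}/4$, which gives the displayed lower bound.

For the bound $1/(4L)$, take two games with equal probability. In the first, player 1 earns $1/L$ for action 1. In the second, she earns $1/L$ for action 2. All other payoffs are zero, so the games are at distance $1/L$.

Let $p$ and $p'$ be the probabilities that $h\in\mathcal H_L$ assigns to her action 1 in these games. Then $|p-p'|\le1/2$, so the two losses sum to at least $(1-p+p')/L\ge1/(2L)$. The risk is thus at least $1/(4L)$. This also implies the displayed lower bound for $k=2$. $\square$

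### A.5 Proof of Theorem 6.1

For part 1, apply Theorem 5.2 with $L=2C_{n,k}/\epsilon$ and the least odd $N\ge128M^3d/\epsilon$. Under every distribution, the average risk of the $N$ maps is at most $\epsilon$.

The bound on $L$ in part 2 follows from $\alpha_{n,k}(L)\ge1/(4\max\{L,1\})$ and $\epsilon<1/4$.

For the remaining claims, we use the familiar S-shaped equilibrium graph of a coordination game. By padding, assume $n=k=2$, with actions $0$ and $1$. For $s\in[-1,2]$, a player facing action $b$ earns $1/2+(b-s)/4$ from action $1$ and $1/2-(b-s)/4$ from action $0$.

Suppose that a continuous approximator has loss below $1/36$ on all these games. Let $p_1(s),p_2(s)$ be its probabilities of action $1$. Both are below $1/18$ at $s=2$, and both are above $17/18$ at $s=-1$. By continuity, there are $s_2<s_1$ with

$$
\max_i p_i(s_1)=1/3,\qquad\min_i p_i(s_2)=2/3.
$$

At $s_1$, a player attaining the maximum gains at least $(s_1-1/3)/6$ by switching to $0$. At $s_2$, a player attaining the minimum gains at least $(2/3-s_2)/6$ by switching to $1$. These gains sum to more than $1/18$, a contradiction.

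Thus every continuous approximator has loss at least $1/36$ at some game in this family. By continuity, its risk is positive when $s$ is uniform on $[-1,2]$, which proves part 3.

Finally, given $N$ continuous approximators, choose one such game for each and give every choice weight $1/N$. All $N$ risks are then at least $1/(36N)$. An $\epsilon$-realizable class therefore needs $N\ge1/(36\epsilon)$, which completes part 2. $\square$
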